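# Staggered Snapshots Yield Asymptotically Optimal Finite-Sum Minimization in the Big Data Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Hannah, Liu, O'Connor and Yin showed that SVRG gains a factor $\ln(n/\kappa)$ over span methods by mixing full gradients with sampled ones. We determine how far this speedup can be pushed. Consider a $\mu$-strongly convex average of $n$ convex functions with known smoothness constants $L_i\le n\mu$, in unrestricted dimension. For relative accuracy $\epsilon\le1/100$, the best randomized algorithm makes on the order of
$$\sum_{k=1}^n\left\lceil\frac{\ln(1/\epsilon)}{1+\ln(1/\theta_k)}\right\rceil$$
queries, where $\theta_k$ is the value of an explicit fractional knapsack problem. As $\epsilon$ and $\max_iL_i/(n\mu)$ tend to zero, the formula is exact up to factors $1\pm o(1)$ inside and outside the ceilings. It is attained by an SVRG that refreshes each component's snapshot on its own schedule. The same formula, with different $\theta_k$, holds for nonconvex components when $\sum_iL_i^2\le n^2\mu^2$.

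We also show that the mixture of full and sampled gradients is itself an obstacle. For certain $L_i$ and $\epsilon=n^{-a}$ with $0<a<1$, the best such method with a fixed query budget needs $\Theta(n\sqrt{\ln n})$ queries, while the optimum is $(1+a+o(1))n$.

## 1 Introduction

Many problems in machine learning ask for an approximate minimizer of
$$F(x)=\psi(x)+\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.\tag{1.1}$$
Here $f_i$ is $L_i$-smooth, $\psi$ is a known convex function, and $F$ is $\mu$-strongly convex. We count the component queries needed to reduce the expected suboptimality by a factor $\epsilon$. When all $L_i$ equal $L$, we write $\kappa=L/\mu$.

SAGA (Defazio et al., 2014), SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014) and SARAH (Nguyen et al., 2017) need $O((n+\kappa)\ln(1/\epsilon))$ queries. Lan and Zhou (2018) proved the lower bound $\Omega((n+\sqrt{n\kappa})\ln(1/\epsilon))$ for **span methods**, which move in the span of IID sampled gradients. Hannah et al. (2018) found that **hybrid methods**, which also compute full gradients, escape this bound. For $\kappa\le n$, a tuned SVRG needs only
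$$O\Big(n+\frac{n\ln(1/\epsilon)}{1+\ln(n/\kappa)}\Big)\tag{1.2}$$
queries. They proved that this order is optimal among the oblivious algorithms of Arjevani and Shamir (2016). For $n\gg\kappa$, their proofs give leading constants $4$ from above and $1/2$ from below. They asked whether the constant can be reduced, whether the effect can be exploited further, and what lower bounds hold for nonconvex components.

Later work addressed parts of these questions. Song et al. (2020) attained (1.2) with an accelerated method. Han et al. (2021) proved lower bounds with such logarithmic denominators for linear-span algorithms that may use proximal steps and occasional full gradients. For nonconvex components with equal constants and $3\le\kappa\le\sqrt n$, Peng et al. (2026) found the optimal order among all randomized algorithms. For unequal constants, Jin et al. (2022) obtained $\tilde O(n+\sum_i\sqrt{L_i/(n\mu)})$; see also Wang and Zhang (2022). That bound does not register a logarithmic speedup. None of these results identifies the leading constant.

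We find the optimal complexity in the big data regime, including its leading constant, for arbitrary $L_i$ and all randomized algorithms. Section 2 gives the algorithm and Section 2.1 the lower bound. For equal constants, the leading constant in (1.2) is $1$, and the bounds are precise enough to count passes over the data.

**Corollary 1.** *Let the $f_i$ be convex with equal constants, and let the dimension be unrestricted. Let $\kappa\ge1$ and $n/\kappa\to\infty$.*

1. *If $\ln(1/\epsilon)/\ln(n/\kappa)\to\infty$, the optimal complexity is $(1+o(1))\,n\ln(1/\epsilon)/\ln(n/\kappa)$.*
2. *If $\epsilon=n^{-a}$ and $\kappa=n^b$, where $a>0$ and $0\le b<1$ are fixed and $a/(1-b)$ is not an integer, it is $\big(\lceil a/(1-b)\rceil+o(1)\big)n$.*

Section 2.2 determines the limits of hybrid methods. With unequal constants, they may obtain only the square root of the available speedup.

**Corollary 2.** *Let the $f_i$ be convex, and let the dimension be unrestricted. Suppose $\lceil n/\sqrt{\ln n}\rceil$ components have $L_i=n\mu\exp(-\sqrt{\ln n})$ and the others have $L_i=\mu$. Let $\epsilon=n^{-a}$ for a fixed $a\in(0,1)$. Among algorithms with a fixed query budget:*

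- *span methods need $\Omega(n\ln n)$ queries;*
- *the best hybrid method needs $\Theta(n\sqrt{\ln n})$ queries;*
- *the best algorithm needs $(1+a+o(1))n$ queries.*

Section 3 explains the mechanism, and Section 4 treats nonconvex components. We make no claim outside the big data regimes specified below.

## 2 Optimal Convex SVRG with Staggered Snapshots

Divide $F$ and $\psi$ by $\mu$, keeping their names, and set
$$h_i=\frac{f_i}{n\mu},\qquad \ell_i=\frac{L_i}{n\mu}.$$
Then $F=\psi+\sum_ih_i$. Let $x^*$ be its minimizer and put $\delta(x)=F(x)-F(x^*)$.

**Assumption 1.** Each $h_i$ is $\ell_i$-smooth, with $\ell_1\ge\dots\ge\ell_n>0$. The function $\psi$ is proper, closed and convex, $F$ is $1$-strongly convex, and $x^0\in\operatorname{dom}\psi$.

**Assumption 2.** Each $h_i$ is convex, and $\ell_1\le1$.

Assumption 1 holds throughout. Assumption 2 holds except in Section 4 and Appendix D.

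An algorithm knows $\psi$, $x^0$ and the $\ell_i$. A query $(i,x)$ returns $h_i(x)$ and $\nabla h_i(x)$. The queries, the stopping time and the output $\hat x$ may be any measurable functions of earlier answers and a random seed. The algorithm is **$\epsilon$-accurate** if $\mathbb E\,\delta(\hat x)\le\epsilon\,\delta(x^0)$ on every instance in every dimension. Let $K^*(\epsilon)$ be the infimum, over such algorithms, of the worst-case expected number of queries.

Our bounds are expressed through the **tail constants**
$$\theta_k=\max\Big\{\sum_{i\ge k}t_i\ell_i^2:\ 0\le t_i\le1,\ \sum_{i\ge k}t_i\ell_i\le1\Big\}.\tag{2.1}$$
The maximum is attained by filling $t_k,t_{k+1},\dots$ in order. The $\theta_k$ are nonincreasing, and $\ell_k^2\le\theta_k\le\ell_k$.

**Algorithm 1 (Staggered SVRG).**
Input: periods $\tau_i\in\mathbb N$ and sampling rates $\pi_i>0$. Set $M=\lceil\sum_i\pi_i\rceil$, $p_i=\pi_i/M$ and $\eta=8/M$. For epochs $q=0,1,\dots$:

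1. For each $i$ such that $\tau_i$ divides $q$, set $g_i\leftarrow\nabla h_i(x^q)$.
2. Set $w_0=x^q$. For $t=0,\dots,M-1$:
   - Draw index $i$ with probability $p_i$, and draw nothing with the remaining probability.
   - Set $\tilde\nabla_t=\sum_jg_j+(\nabla h_i(w_t)-g_i)/p_i$, omitting the last term if nothing was drawn.
   - Set $w_{t+1}=\operatorname{prox}_{\eta\psi}(w_t-\eta\tilde\nabla_t)$.
3. Set $x^{q+1}=\frac1M\sum_{t=1}^Mw_t$.

The inner loop is that of Xiao and Zhang (2014). Component-dependent refresh schedules appear in the framework of Reddi et al. (2015). What matters here is the choice of schedule. For $\alpha\in(0,1/4]$, set
$$\lambda_i=\lfloor\log_2(1/\theta_i)\rfloor,\qquad \tau_i=1+\lfloor(1-2\alpha)\lambda_i\rfloor,\qquad \pi_i=\frac{512}{\alpha}\,2^{-\alpha\lambda_i}.\tag{2.2}$$

**Theorem 1 (Complexity of Staggered SVRG).** *Under Assumptions 1 and 2, Algorithm 1 with (2.2) satisfies $\mathbb E\,\delta(x^q)\le2^{-q}\delta(x^0)$. It is therefore $\epsilon$-accurate after $\bar q=\lceil\log_2(1/\epsilon)\rceil$ epochs. The expected number of queries to component $i$ is then at most*
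$$\lceil\bar q/\tau_i\rceil+\bar q\,\pi_i.$$

The proof is in Appendix A.

**Remark 1.** On every run, the total number of queries exceeds the sum of these bounds by at most $\bar q$. Components with the same value of $\min\{\tau_i,\bar q\}$ share a snapshot point. Hence $O(\bar q)$ stored vectors suffice if $g_i$ is recomputed whenever $i$ is drawn. This doubles only the term $\bar q\pi_i$.

### 2.1 Optimality

The lower bound needs neither a span condition nor obliviousness.

**Theorem 2 (Lower complexity bound).** *For each $\beta\in(0,1/2]$ there is a constant $C_\beta\ge81$, depending only on $\beta$, with the following property. Under Assumptions 1 and 2, for $0<\epsilon<\beta^3/5$,*
$$K^*(\epsilon)\ge(1-\beta)^3\sum_{k=1}^n\left\lceil\frac{\ln\big(\beta^3/(5\epsilon)\big)}{\ln(C_\beta/\theta_k)}\right\rceil.$$

The proof is in Appendix B. The closest earlier construction is that of Peng et al. (2026), which spreads each hidden direction over nonconvex components and joins geometrically scaled levels by gates. We borrow that design. We also use random hidden directions as in Woodworth and Srebro (2016), and radial truncation in the spirit of Carmon et al. (2020). The additional ingredients are gates that require almost all of a weighted group to be queried, groups that keep the components convex, and a superposition of groups that forces every term of the sum on one random instance.

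**Corollary 3 (Optimal complexity).** *Let Assumptions 1 and 2 hold, and put*
$$T_k=\frac{\ln(1/\epsilon)}{1+\ln(1/\theta_k)}.$$

1. *For $\epsilon\le1/100$, we have $K^*(\epsilon)=\Theta(\sum_k\lceil T_k\rceil)$, with absolute constants.*
2. *For every $\gamma\in(0,1)$ there is $\zeta>0$, depending only on $\gamma$, such that $\max\{\epsilon,\theta_1\}\le\zeta$ implies*
$$(1-\gamma)\sum_k\lceil(1-\gamma)T_k\rceil\ \le\ K^*(\epsilon)\ \le\ (1+\gamma)\sum_k\lceil(1+\gamma)T_k\rceil.$$

*Proof.* For part 1, use Theorems 1 and 2 with $\alpha=1/4$ and $\beta=1/2$. Both $1/\tau_k$ and $\pi_k$ are $O(1/(1+\lambda_k))$.

For part 2, fix $\alpha$ and $\beta$, and let $\epsilon,\theta_1\to0$. Uniformly in $k$,
$$\bar q/\tau_k\le\frac{1+o(1)}{1-2\alpha}\,T_k,\qquad \bar q\pi_k=o(T_k),$$
and the fraction in Theorem 2 is $(1-o(1))T_k$. It remains to take $\alpha$ and $\beta$ small in terms of $\gamma$. ∎

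**Remark 2.** In the scaling of (1.1), the hard instances have $\psi=\mu\|x\|^2$ and $\frac23L_i$-smooth components. If every $L_i\ge6\mu$, we can move $\psi$ into the components. Theorem 2 then also holds for $\psi=0$ and $\mu$-strongly convex $f_i$.

### 2.2 Hybrid methods

A **$(P,S)$-hybrid method** makes at most $P$ full passes and at most $S$ single queries. A full pass queries all components at one common point. The index of a single query either repeats an earlier draw or is a new independent draw from a fixed distribution. This distribution may depend on $P$, $S$, $\epsilon$ and the $\ell_i$. All other choices are unrestricted, and the cost is $nP+S$.

This class contains SVRG and SARAH with fixed epoch lengths. Span methods with a fixed number of steps have $P=0$. The budgets must hold on every run, and we do not claim the results below for budgets that hold only in expectation.

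Jin et al. (2025) give algorithms that trade full passes against samples. For equal constants and $\kappa\ll S/P\ll n$, we find the exact exponent of this trade-off.

**Theorem 3 (Passes versus samples).** *Let Assumptions 1 and 2 hold with $\ell_i=\kappa/n$ and $\kappa\ge2$. Let $P\ge1$ and $m=S/P$. If $m/\kappa\to\infty$ and $m/n\to0$, the infimum of the accuracies attained by $(P,S)$-hybrid methods is*
$$(\kappa/m)^{(1+o(1))P},$$
*uniformly in $P$.*

Thus the contraction $O(\sqrt{\kappa/m})$ per pass in the analysis of Hannah et al. can essentially be squared, and no larger exponent is possible.

For general constants and $n\ge2$, define
$$\rho_k=\frac1{1+\ln(1/\ell_k)},\qquad R=\sum_k\rho_k,\qquad H=\max_{2\le k\le n}\min\{k,n\rho_k\}.$$
Since $\ell_k^2\le\theta_k\le\ell_k$, Corollary 3 gives $K^*(\epsilon)=\Theta(n+R\ln(1/\epsilon))$.

**Theorem 4 (Complexity of hybrid methods).** *Let Assumptions 1 and 2 hold, with $n\ge2$, $H\ge1$ and $\epsilon\le1/100$. The least cost of an $\epsilon$-accurate hybrid method is*
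$$\Theta\big(n+H\ln(1/\epsilon)\big).$$
*If $P=0$, the cost is $\Omega(n\ln(1/\epsilon))$.*

Both theorems are proved in Appendix C.

Because $\min\{k,n\rho_k\}^2\le nk\rho_k\le nR$, we have $n/H\ge\sqrt{n/R}$. At high accuracy, the best hybrid method therefore obtains at least the square root of the optimal speedup, up to a constant. Corollary 2 shows that it may obtain no more. The loss can also be polynomial: for $\ell_i=2^{-i}$, we have $R=\Theta(\ln n)$ and $H=\Theta(\sqrt n)$.

## 3 Why do the components interact?

This section is informal, and the proofs do not depend on it.

A snapshot taken at $x$ has squared error $b_i=\|\nabla h_i(x)-\nabla h_i(x^*)\|^2$. Smoothness limits each $b_i$ to $2\ell_i^2\delta(x)$. Convexity imposes the shared limit $\sum_ib_i/\ell_i\le2\delta(x)$. These are the two constraints in (2.1). So $2\theta_k\delta(x)$ is the largest total error that components $k,\dots,n$ can carry.

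If the errors point in orthogonal directions, querying one component says nothing about the others. Refreshing half of them removes only about half of the total error. Almost the whole group must therefore be revisited each time the suboptimality falls by a factor $\theta_k$. This produces both the denominators and the ceilings in Corollary 3.

The usual separable example gives each component its own variables. There the error of component $k$ depends only on its own block, and one visit can gain a factor of about $\ell_k^2$. When $\theta_k=\ell_k$, that example misses a factor of two in the complexity.

Hybrid methods face another difficulty. A full pass refreshes all components at the same rate, which wastes queries on those with small $\ell_i$. Leaving the first $k$ components to IID sampling is also expensive. One of them is missed entirely with probability at least $4^{-S/k}$, however much a visit to it would gain. Balancing these two costs gives $H$.

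## 4 Nonconvex Staggered SVRG

Without convexity of the components, the shared limit on the snapshot errors disappears. The tail constants become
$$\theta_k=\sum_{i\ge k}\ell_i^2.\tag{4.1}$$

**Theorem 5.** *Let Assumption 1 hold, with possibly nonconvex components and $\sum_i\ell_i^2\le1$. Define $K^*$ over this class and $\theta_k$ by (4.1). Then the conclusions of Theorems 1 and 2 and Corollary 3 hold.*

The proof is in Appendix D. The logarithmic speedup of Hannah et al. for this setting charges every component according to $\theta_1$. Theorem 5 replaces this by the smaller tail constants and shows that the resulting bound is optimal.

For equal constants, the order agrees with Peng et al. (2026), and we also obtain the number of passes. Let $\epsilon=n^{-a}$ and $\kappa=n^b$, with fixed $a>0$ and $0\le b<1/2$. Then $\theta_k=n^{2b-1+o(1)}$ for all $k\le n-n/\ln n$. If $a/(1-2b)$ is not an integer, it follows that
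$$K^*(\epsilon)=\big(\lceil a/(1-2b)\rceil+o(1)\big)n.$$

## Appendix A. Upper Complexity Bound

Write $h=\sum_ih_i$ and $b_i(x)=\|\nabla h_i(x)-\nabla h_i(x^*)\|^2$.

**Lemma 1.** *For every $k$ and every $x\in\operatorname{dom}\psi$, we have $\sum_{i\ge k}b_i(x)\le2\theta_k\delta(x)$.*

*Proof.* Assume $x\ne x^*$. Smoothness and strong convexity give $b_i(x)\le\ell_i^2\|x-x^*\|^2\le2\ell_i^2\delta(x)$. Each $h_i$ is convex and smooth, and $-\nabla h(x^*)\in\partial\psi(x^*)$. Therefore
$$\sum_i\frac{b_i(x)}{2\ell_i}\le h(x)-h(x^*)-\langle\nabla h(x^*),x-x^*\rangle\le\delta(x).$$
Hence $t_i=b_i(x)/(2\ell_i^2\delta(x))$ is feasible in (2.1). ∎

Put $\Lambda=\sum_i\ell_i$, and define
$$V(x)=\sum_i\frac{b_i(x)}{\pi_i},\qquad W_q=\sum_i\frac{\|g_i-\nabla h_i(x^*)\|^2}{\pi_i},$$
where the $g_i$ are the snapshots used in epoch $q$. The next lemma allows any rule that fixes them before the inner loop starts.

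**Lemma 2.** *Suppose that:*

1. *$M\ge16\Lambda$;*
2. *$V\le\delta/128$ on $\operatorname{dom}\psi$;*
3. *for each $q$, the bounds $\mathbb E\,\delta(x^{q'})\le2^{-q'}\delta(x^0)$ for all $q'\le q$ imply $\mathbb EW_q\le2^{-q}\delta(x^0)/128$.*

*Then $\mathbb E\,\delta(x^q)\le2^{-q}\delta(x^0)$ for all $q$.*

*Proof.* Condition on $x^q$ and the snapshots, and let $e_t=\tilde\nabla_t-\nabla h(w_t)$. Given the history before step $t$, the vector $e_t$ has mean zero and second moment at most
$$\sum_i\frac{\|\nabla h_i(w_t)-g_i\|^2}{p_i}\le2M\big(V(w_t)+W_q\big).$$
The vector $(w_t-w_{t+1})/\eta-\tilde\nabla_t$ is a subgradient of $\psi$ at $w_{t+1}$. Since $h$ is convex and $\Lambda$-smooth,
$$\delta(w_{t+1})\le\Big\langle\frac{w_t-w_{t+1}}\eta-e_t,\ w_{t+1}-x^*\Big\rangle+\frac\Lambda2\|w_{t+1}-w_t\|^2.\tag{A.1}$$
We have $\eta\Lambda\le1/2$ and $\langle e_t,w_t-w_{t+1}\rangle\le\eta\|e_t\|^2+\|w_{t+1}-w_t\|^2/(4\eta)$. Thus
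$$\delta(w_{t+1})\le\frac{\|w_t-x^*\|^2-\|w_{t+1}-x^*\|^2}{2\eta}+\eta\|e_t\|^2-\langle e_t,w_t-x^*\rangle.$$
Let $A$ be the conditional expectation of $\frac1M\sum_{t=1}^M\delta(w_t)$. Average over $t$, using $\eta M=8$, $\|x^q-x^*\|^2\le2\delta(x^q)$ and condition 2. This gives
$$A\le\tfrac18\delta(x^q)+\tfrac18\big(A+\delta(x^q)\big)+16W_q.$$
By convexity of $F$,
$$\mathbb E\,\delta(x^{q+1})\le\tfrac27\,\mathbb E\,\delta(x^q)+\tfrac{128}7\,\mathbb EW_q.$$
By induction and condition 3, the right side is at most $\frac37\,2^{-q}\delta(x^0)\le2^{-q-1}\delta(x^0)$. ∎

*Proof of Theorem 1.* We check the conditions of Lemma 2. The first follows from $\pi_i\ge512\,\theta_i^\alpha\ge512\,\ell_i$.

Group the components by the value $\lambda$ of $\lambda_i$. Lemma 1, applied at the first index of a group, gives
$$\sum_{i:\lambda_i=\lambda}\frac{b_i(x)}{\pi_i}\le\frac\alpha{256}\,2^{-(1-\alpha)\lambda}\,\delta(x).\tag{A.2}$$
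We also have
$$\sum_{\lambda\ge0}2^{-(1-\alpha)\lambda}\le\sum_{\lambda\ge0}2^{-\alpha\lambda}\le\frac2\alpha.\tag{A.3}$$
Summing (A.2) gives the second condition.

In epoch $q$, all members of a group have the same snapshot point $x^{q'}$, where $q'$ is deterministic and $q-q'\le(1-2\alpha)\lambda$. Under the hypothesis of the third condition, (A.2) and (A.3) give
$$\mathbb EW_q\le\frac\alpha{256}\sum_{\lambda\ge0}2^{-\alpha\lambda}\,2^{-q}\delta(x^0)\le\frac{2^{-q}\delta(x^0)}{128}.$$
Finally, component $i$ is refreshed $\lceil\bar q/\tau_i\rceil$ times, and it is drawn $\pi_i$ times per epoch in expectation. ∎

## Appendix B. Lower Complexity Bound

### B.1 Chains

Fix $\beta\in(0,1/2]$. Choose a $C^\infty$ function $\Gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1-\beta^2]$ and $1$ on $[1,\infty)$. Note that $1-\beta^2\ge3/4$. Put $\chi(t)=t^2\Gamma(t^2)$.

Let $G\subseteq\{1,\dots,n\}$ be nonempty, and let $v\in\mathbb R^G$ be a unit vector with positive entries. For $y\in\mathbb R^G$, define a gate and a cutoff by
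$$Q(y)=\Gamma\Big(\sum_{i\in G}v_i^2\,\Gamma(y_i/v_i)\Big),\qquad U(y)=1-\Gamma\Big(\sum_{i\in G}v_i^2\,\chi(y_i/v_i)\Big).$$
They have three properties:

- $Q(v)=1$, and $\nabla Q(v)=0$ because $v$ is a maximizer.
- $U(y)=1$ for $\|y\|^2\le3/4$, and $U(y)=0$ for $\|y\|^2\ge2$. This follows from $t^2-1\le\chi(t)\le t^2$.
- Neither function changes when a coordinate with $|y_i|\le v_i/2$ is replaced by zero.

Take scales $r_0\ge\dots\ge r_J>0$. For each **cell** $(j,i)$ with $1\le j\le J$ and $i\in G$, take a variable $x_{ji}\in\mathbb R^D$ and a unit vector $u_{ji}\in\mathbb R^D$. We call $j$ the **level** of the cell. Set
$$\xi_{ji}(x)=\big(1-\Gamma(\|x_{ji}\|^2/r_0^2)\big)\langle u_{ji},x_{ji}\rangle,\qquad \xi_j=(\xi_{ji})_{i\in G},\qquad \xi_0=r_0v.$$
For $z\in\mathbb R^G$, define
$$\Phi_z(x)=\sum_{j=1}^Jr_{j-1}\,Q(\xi_{j-1}/r_{j-1})\,U(\xi_j/r_{j-1})\,\langle z,\xi_j\rangle.$$

**Lemma 3.** *There is $B\ge1$, depending only on $\beta$, such that $\|\nabla^2\Phi_z\|\le B$ everywhere for every unit vector $z$.*

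*Proof.* All implied constants depend only on $\Gamma$. The sum inside $Q$ has gradient $(v_i\Gamma'(y_i/v_i))_i$ and a diagonal Hessian with entries $\Gamma''(y_i/v_i)$. Both have norm $O(1)$.

The function $\chi''$ is bounded and $\chi'(0)=0$. So the sum inside $U$ has gradient of norm $O(\|y\|)$ and Hessian of norm $O(1)$. Since $U$ vanishes for $\|y\|^2\ge2$, the function
$$\Psi(y,y')=Q(y)U(y')\langle z,y'\rangle$$
has gradient and Hessian of norm $O(1)$.

Each $\xi_{ji}$ depends only on its own block. Its gradient has norm $O(1)$ and its Hessian has norm $O(1/r_0)$. The $j$th term of $\Phi_z$ is $r_{j-1}^2\Psi(\xi_{j-1}/r_{j-1},\xi_j/r_{j-1})$. In the chain rule, both the Jacobian of $\xi$ and the contribution of its second derivatives are block diagonal. The Hessian of this term therefore has norm $O(1+r_{j-1}/r_0)=O(1)$.

The terms with odd $j$ use disjoint variables, as do those with even $j$. Summing over $j$ costs at most a factor of two. ∎

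A **chain** is specified by a set $G$, a length $J\ge1$, a mass $\Delta>0$, and weights $0<\ell_i'\le\ell_i$ for $i\in G$ that satisfy
$$\sum_{i\in G}\ell_i'\le3.\tag{B.1}$$
Put $C_\beta=81B^2$, and define
$$\sigma^2=\sum_{i\in G}(\ell_i')^2,\qquad v_i=\frac{\ell_i'}\sigma,\qquad s=\frac\sigma{9B},\qquad r_j=\sqrt\Delta\,s^{j-1},$$
$$d_i=\frac{\ell_i'}3,\qquad \omega=2+\sum_{i\in G}d_i.$$
Then $\sigma^2\le3$, $s\le1/2$ and $2\le\omega\le3$. Let $\mathbf e_i$ be the $i$th coordinate vector. Set $x^0=0$, $\psi(x)=\|x\|^2$, and
$$h_i(x)=\frac{d_i}2\|x\|^2-\omega s\,v_i\,\Phi_{\mathbf e_i}(x)\quad(i\in G),\qquad h_i=0\quad(i\notin G).$$

By Lemma 3, the second term of $h_i$ has Hessian norm at most $\ell_i'/3$. Thus $h_i$ is convex and $\frac23\ell_i$-smooth. Since $\Phi_z$ is linear in $z$,
$$F(x)=\frac\omega2\|x\|^2-\omega s\,\Phi_v(x),\qquad \nabla^2F\succeq(2-\sigma/3)I\succeq I.$$

The minimizer is $x_{ji}^*=r_jv_iu_{ji}$. Indeed, at this point $\xi_j=r_jv$, and all gates and cutoffs equal one and have zero gradient. The $(j,i)$ block of $\nabla F$ is therefore $\omega(r_j-sr_{j-1})v_iu_{ji}=0$. Moreover,
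$$\delta(0)=\frac\omega2\sum_{j=1}^Jr_j^2\le2\Delta.$$

A **chain instance** is a finite sum of chains on disjoint variables, with total mass one and with independent uniformly random $u_{ji}$. A component may belong to several chains. The Hessians are block diagonal across chains, so Assumptions 1 and 2 hold for every realization. Also $\delta(0)\le2$.

### B.2 What an algorithm can learn

To cover full passes, we allow a **call** to query any set of components at one point. Every sequence of calls defines the following process in each chain.

- Initially no cell is revealed. Level $0$ is always open.
- Level $j\ge1$ is **open** once its revealed cells have total weight $\sum v_i^2>1-\beta^2$.
- A call containing $i\in G$ **reveals** every cell $(j,i)$ for which level $j-1$ was open before the call.

Levels open in order, at most one per call. **Phase $j$** consists of the calls after level $j-1$ opens, up to and including the call that opens level $j$. In a completed phase, the queried members of $G$ have total weight greater than $1-\beta^2$. The chain is **finished** if level $J$ is open when the algorithm stops.

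**Lemma 4.** *Suppose an $\epsilon$-accurate algorithm makes at most $K<\infty$ calls in expectation on every instance. On a chain instance with $D$ sufficiently large,*
$$\sum_{\text{chains}}\Delta\,s^{2(J-1)}\;\mathbb P(\text{the chain is unfinished})\le\frac{5\epsilon}{\beta^2}.\tag{B.2}$$

*Proof.* Let $\nu$ be the minimum of $r_jv_i/(3r_0)$ over all cells of all chains, so $0<\nu\le1/3$. Call a query point or output **quiet** if
$$|\langle u_{ji},x_{ji}\rangle|\le\nu\|x_{ji}\|$$
for every cell not revealed beforehand. The function $\xi_{ji}$ vanishes for $\|x_{ji}\|\ge r_0$. Hence all these cells satisfy $|\xi_{ji}|<r_jv_i/2$ in a neighborhood of a quiet point.

Consider a call at a quiet point. Replace $\xi_{ji}$ by zero for every cell that remains unrevealed after the call. Near the query point, this changes none of the factors $Q$ and $U$.

The only other occurrence of a cell in a queried $h_i$ is the linear factor $\xi_{ji}$. If $(j,i)$ remains unrevealed, level $j-1$ was closed before the call. The sum inside $Q(\xi_{j-1}/r_{j-1})$ is then at most $1-\beta^2$, so this term vanishes near the query point. Thus the returned values and gradients can be computed from the vectors $u_{ji}$ of revealed cells alone.

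Run the algorithm with answers computed from these truncated formulas. This run agrees with the true run up to and including the first point that is not quiet. In the truncated run, the next point and the next revealed cells are determined by the seed and the vectors revealed so far. By induction, conditionally on this information, the unrevealed vectors remain independent and uniform.

A uniform unit vector $u\in\mathbb R^D$ satisfies $\mathbb P(|\langle u,x\rangle|>\nu\|x\|)\le1/(D\nu^2)$ for each fixed $x$. Let $N=\lceil K/\epsilon\rceil$, and let $\mathcal E$ be the event that the true run stops within $N$ calls with all query points and the output quiet. By Markov's inequality and a union bound,
$$\mathbb P(\mathcal E^c)\le\epsilon+\frac{(N+1)\cdot\#\text{cells}}{D\nu^2}\le2\epsilon$$
for large $D$.

On $\mathcal E$, every unrevealed cell satisfies
$$\|\hat x_{ji}-x_{ji}^*\|^2\ge(1-\nu^2)r_j^2v_i^2\ge\tfrac89r_j^2v_i^2.$$
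In an unfinished chain, the unrevealed cells of level $J$ have weight at least $\beta^2$. Let $X\le1$ be the sum of $r_J^2=\Delta s^{2(J-1)}$ over unfinished chains. Strong convexity gives $\delta(\hat x)\ge\frac49\beta^2X$ on $\mathcal E$. Therefore
$$2\epsilon\ge\mathbb E\,\delta(\hat x)\ge\tfrac49\beta^2(\mathbb EX-2\epsilon).$$
Since $\beta^2\le1/4$, this proves (B.2). ∎

### B.3 Forcing all terms at once

**Lemma 5.** *For every $k$ there is a finite family of weighted sets $(G,\ell')$ satisfying (B.1) with two properties. Each member has $\sigma^2\ge\theta_k$. For each $i$, the average of $v_i^2$ over the family is at most $1/k$, where $v_i=0$ outside $G$.*

*Proof.* Suppose first that $k\ell_k\le1$. Let $k'$ be the first index with $\ell_k+\dots+\ell_{k'}\ge1$, or $k'=n$ if there is none. Use the single set $G=\{1,\dots,k'\}$ with $\ell_i'=\min\{\ell_i,\ell_k\}$. Its weights sum to at most $1+2$. The greedy solution of (2.1) gives $\sigma^2\ge\sum_{i=k}^{k'}\ell_i^2\ge\theta_k$. Also $\sigma^2\ge k\ell_k^2$, so $v_i^2\le1/k$.

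Suppose instead that $k\ell_k>1$, and put $b=\lceil1/\ell_k\rceil\le k$. Use the $k$ cyclic intervals of length $b$ in $\{1,\dots,k\}$, with all weights equal to $\ell_k$. Their weights sum to $b\ell_k\le2$, and $\sigma^2=b\ell_k^2\ge\ell_k\ge\theta_k$. Each $i\le k$ lies in $b$ of the $k$ intervals and has $v_i^2=1/b$ in each. ∎

*Proof of Theorem 2.* Take an $\epsilon$-accurate algorithm with finite worst-case expected cost. Put $\epsilon'=5\epsilon/\beta^3<1$, and define
$$J_k=\left\lceil\frac{\ln(1/\epsilon')}{\ln(C_\beta/\theta_k)}\right\rceil,\qquad J_{n+1}=0,\qquad Z=\sum_{k=1}^nJ_k=\sum_{k=1}^nk(J_k-J_{k+1}).$$
The $J_k$ are nonincreasing. For each $k$ with $J_k>J_{k+1}$, build one chain of length $J_k$ from each member of the family in Lemma 5. Divide the mass $k(J_k-J_{k+1})/Z$ equally among these chains. The total mass is one. In the remaining sums, $k$ ranges over these indices.

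Let $\phi_k$ be the fraction of the chains of type $k$ that are unfinished. These chains have $s^2\ge\theta_k/C_\beta$, so $s^{2(J_k-1)}\ge\epsilon'$. Lemma 4 gives
$$\sum_kk(J_k-J_{k+1})\,\mathbb E\phi_k\le\beta Z.\tag{B.3}$$

Let $N_i$ be the number of queries to component $i$. In a finished chain of length $J$, let $m_i\le\min\{N_i,J\}$ count the phases in which $i$ is queried. Summing over phases gives $\sum_iv_i^2(J-m_i)<\beta^2J$. By Markov's inequality, the indices with $N_i\ge(1-\beta)J$ have total weight at least $1-\beta$.

Average this over the chains of type $k$. By Lemma 5,
$$n_k:=\#\{i:N_i\ge(1-\beta)J_k\}\ge(1-\beta)(1-\phi_k)\,k.$$
For each $i$, the indices $k$ for which it is counted form a final segment. Telescoping over that segment gives
$$\sum_iN_i\ge(1-\beta)\sum_k(J_k-J_{k+1})\,n_k\ge(1-\beta)^2\sum_kk(J_k-J_{k+1})(1-\phi_k).$$
By (B.3), the expectation is at least $(1-\beta)^3Z$. Some realization of the instance therefore has at least this expected cost. ∎

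*Proof of Corollary 1.* With $\ell=\kappa/n$, we have $\theta_k=\min\{\ell,(n-k+1)\ell^2\}$. For $k\le n-n/\ln(1/\ell)$, this lies between $\ell/\ln(1/\ell)$ and $\ell$. Thus $T_k=(1+o(1))\ln(1/\epsilon)/\ln(n/\kappa)$, uniformly over these indices. The other $o(n)$ indices have $T_k\le T_1$. Both claims follow from part 2 of Corollary 3. ∎

## Appendix C. Complexity Bounds for Hybrid Methods

In this appendix $\beta=1/2$ and $C=C_{1/2}$, so the right side of (B.2) is $20\epsilon$.

*Proof of Theorem 3.* **Upper bound.** Let $\tau$ be the largest integer with $\tau\lceil128\kappa2^\tau\rceil\le m$. Then $\tau=(1-o(1))\log_2(m/\kappa)$. Run Algorithm 1 for $P\tau$ epochs with
$$\tau_i=\tau,\qquad M=\lceil128\kappa2^\tau\rceil,\qquad \pi_i=M/n.$$
This is a $(P,S)$-hybrid method, and $M\ge16\kappa=16\Lambda$. Lemma 1 gives $V\le(2\kappa/M)\delta\le2^{1-\tau}\delta/128$. The common snapshot is at most $\tau-1$ epochs old. So Lemma 2 applies and gives accuracy $2^{-P\tau}$.

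**Lower bound.** Let $n'=\min\{n,\lceil m\ln(m/\kappa)\rceil\}$ and $\hat\ell=\kappa/(2n')$. Then $m/n'\to0$ and $\ln(n'/\kappa)\sim\ln(m/\kappa)$.

Given $n'$ convex $\hat\ell$-smooth components, split each into $\lfloor n/n'\rfloor$ equal summands, and pad with zero functions. This gives $n$ convex $(\kappa/n)$-smooth components with the same sum. An $\epsilon$-accurate $(P,S)$-hybrid method thus yields an $\epsilon$-accurate algorithm for the smaller problem, with at most $P$ full passes and $S$ single queries.

For the smaller problem, use one chain on each of the $n'$ cyclic intervals of length $b=\lceil1/\hat\ell\rceil\le n'$. Give each chain weights $\hat\ell$, mass $1/n'$ and length
$$J=P+\lfloor4S/n'\rfloor+1.$$
As in Lemma 5, condition (B.1) holds and $s^2\ge\hat\ell/C$.

In a finished chain, more than $4S/n'$ phases contain no full pass. Each of them contains more than $3b/4$ single queries to the chain's interval. The interval therefore receives more than $3bS/n'$ single queries. Each query belongs to $b$ intervals, so at most one third of the chains are finished.

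Lemma 4 now gives $\frac23(\hat\ell/C)^{J-1}\le20\epsilon$. Hence
$$\ln\frac1\epsilon\le\ln30+P\Big(1+\frac{4m}{n'}\Big)\ln\frac{2Cn'}\kappa=(1+o(1))\,P\ln\frac m\kappa.\qquad∎$$

*Proof of Theorem 4.* **Lower bound.** Fix $k\ge2$. Some $i\le k$ has sampling probability at most $1/k$. Use a single chain with $G=\{i\}$, $\ell_i'=\ell_k$ and $J=P+1$.

With probability at least $(1-1/k)^S\ge4^{-S/k}$, index $i$ is never drawn. At most $P$ calls then contain $i$, so the chain is unfinished. Lemma 4 gives
$$\ln\frac1{20\epsilon}\le P\ln\frac C{\ell_k^2}+\frac{S\ln4}k=O\Big(\frac{nP+S}{\min\{k,n\rho_k\}}\Big).$$
Maximizing over $k$ gives cost $\Omega(H\ln(1/\epsilon))$. Corollary 3 supplies the term $\Omega(n)$. When $P=0$, take $k=n$ in the first inequality.

**Upper bound.** Let $k=\lfloor H\rfloor\ge1$. If $k<n$, then $k+1>H$, so $n\rho_{k+1}\le H$. In this case put $\tau=1+\lfloor\frac12\log_2(1/\ell_{k+1})\rfloor$. If $k=n$, put $\tau=1$ and omit everything below concerning $i>k$.

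Use Algorithm 1 with all periods equal to $\tau$ and with
$$\pi_i=c\quad(i\le k),\qquad \pi_i=c\sqrt{\ell_{k+1}}\quad(i>k).$$
Choose $c\in[1024,1025]$ so that $M=\sum_i\pi_i$ is an integer. Before the inner loop of epoch $q$, make a round of $M$ additional draws from $(p_i)$. Query each drawn index at $x^q$, and update $g_i$ when $i\le k$. This is a hybrid method.

We have $M\ge16\Lambda$, and Lemma 1 gives $V\le4\delta/1024$. It remains to check the third condition of Lemma 2.

A round misses a given $i\le k$ with probability at most $\exp(-c)\le1/4$. For its snapshot to have age $j$, the last $j$ rounds must all miss it. Those rounds are independent of $x^{q-j}$. By Lemma 1, the indices $i\le k$ contribute at most
$$\frac2{1024}\sum_{j=0}^q4^{-j}\,2^{-(q-j)}\delta(x^0)\le\frac4{1024}\,2^{-q}\delta(x^0)$$
to $\mathbb EW_q$. The other indices share a snapshot of age at most $\tau-1$. They contribute at most
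$$\frac{2\sqrt{\ell_{k+1}}}{1024}\,2^{\tau-1}\,2^{-q}\delta(x^0)\le\frac2{1024}\,2^{-q}\delta(x^0).$$
Since $6/1024\le1/128$, Lemma 2 applies.

The cost of $\bar q$ epochs is $n\lceil\bar q/\tau\rceil+2M\bar q$. For $k<n$, both $1/\tau$ and $\sqrt{\ell_{k+1}}$ are $O(\rho_{k+1})$. For $k=n$, we have $H=n$. In either case the cost is $O(n+H\ln(1/\epsilon))$. ∎

*Proof of Corollary 2.* For large $n$, we have $H=n/(1+\sqrt{\ln n})$, so Theorem 4 gives the first two claims.

Among the first $\lceil n/\sqrt{\ln n}\rceil$ indices, all but $O(\exp(\sqrt{\ln n}))$ have $\theta_k=\ell_1$, and hence $T_k=(a+o(1))\sqrt{\ln n}$. The exceptions have $T_k\le T_1$. All later indices have $\theta_k\le1/n$, so $0<T_k\le a<1$. Corollary 3 gives $K^*(\epsilon)=(1+a+o(1))n$. By Remark 1, a fixed budget costs only $O(\ln n)$ more. ∎

## Appendix D. Nonconvex Analysis

*Proof of Theorem 5.* The constants (4.1) are nonincreasing and at most one. The proofs of Theorems 1 and 2 need only the following changes.

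**Lemma 1.** Smoothness alone gives
$$\sum_{i\ge k}b_i(x)\le\theta_k\|x-x^*\|^2\le2\theta_k\delta(x).$$

**Inequality (A.1).** Redefine $\Lambda=(\sum_i\ell_i)^2$. Since $F$ is convex and $h$ is differentiable, the vector
$$(w_t-w_{t+1})/\eta-\tilde\nabla_t+\nabla h(w_{t+1})$$
is a subgradient of $F$ at $w_{t+1}$. Strong convexity bounds $\delta(w_{t+1})$ by the inner product in (A.1) plus
$$\sqrt\Lambda\,\|w_{t+1}-w_t\|\,\|w_{t+1}-x^*\|-\tfrac12\|w_{t+1}-x^*\|^2.$$
This expression is at most $\frac\Lambda2\|w_{t+1}-w_t\|^2$. Thus (A.1) and Lemma 2 hold.

**The condition $M\ge16\Lambda$.** Grouping by $\lambda_i$ and using (A.3),
$$\sum_i\frac{\ell_i^2}{\pi_i}\le\frac\alpha{512}\sum_{\lambda\ge0}2^{-(1-\alpha)\lambda}\le\frac1{256}.$$
The Cauchy–Schwarz inequality gives $\Lambda\le M/256$. This completes the upper bound.

**Chains.** Replace (B.1) by $\sigma\le1$, and take $d_i=0$ and $\omega=2$. Each $h_i$ is then $(\ell_i/3)$-smooth, and $F$ remains $1$-strongly convex. The minimizer, the bound on $\delta(0)$ and Lemma 4 are unchanged.

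**Lemma 5.** Use the single set $G=\{1,\dots,n\}$ with $\ell_i'=\min\{\ell_i,\ell_k\}$. Then $\theta_k\le\sigma^2\le\theta_1\le1$. Also $\sigma^2\ge k\ell_k^2$, so $v_i^2\le1/k$.

The counting argument in Appendix B.3 now proves the lower bound. Corollary 3 follows from the two bounds as before. ∎
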